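# GreenGCN: Near-Optimal Vertex Sampling for Deep Graph Convolutional Networks via Return Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** FastGCN evaluates each layer of a graph convolutional network on a sample of vertices. Its variance analysis covers one linear layer, and leaves open how many vertices a nonlinear network needs. We show that the answer is governed by $K_M=\sum_{l=1}^M\|\hat A^l\|_F^2$, where $\hat A$ is the normalized adjacency matrix and $M$ is the depth. First, we bound the error of the FastGCN estimator through all ReLU layers. With a new importance distribution, $\tilde O(K_M/\varepsilon^2)$ samples per layer give accuracy $\varepsilon$ on every unweighted graph whose adjacent vertices have comparable degrees. A nearly matching lower bound holds for all distributions. Second, for every undirected graph and all nonexpansive activations, we construct a scheme that samples $O(K_M\varepsilon^{-2}\log(1/\varepsilon))$ vertices in all layers *combined*. Among algorithms accurate at every depth, its budget is optimal on each individual graph, up to a factor depending only on $\varepsilon$ and a constant rescaling of $\varepsilon$.

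## 1 Introduction

A graph convolutional network (GCN) (Kipf & Welling, 2017) computes
$$H^{(l+1)}=\sigma(\hat AH^{(l)}W^{(l)}),\qquad l=0,\dots,M-1.$$
The output at one vertex may depend on most of the graph. Chen, Ma & Xiao (2018) address this by reading each layer as an integral and estimating it from $t$ independent vertices. Their method, FastGCN, touches $Mt$ vertices in addition to the batch.

The value of this proposal depends on how large $t$ must be. FastGCN comes with a consistency theorem as $t\to\infty$, and with the distribution $q(u)\propto\|\hat A(:,u)\|^2$, derived from a single layer before its activation. The full variance is set aside because of the nonlinearities. Adding up the one-layer variances suggests taking $t$ of order $M\|\hat A\|_F^2/\varepsilon^2$.

We show that the relevant quantity is instead
$$K_M=\sum_{l=1}^M\|\hat A^l\|_F^2 .$$
This is the trace of a truncated Green function: it sums the return probabilities of the random walk at times $2,4,\dots,2M$. On a $\Delta$-regular expander with $n$ vertices, $K_M$ is of order $n/\Delta+M$, whereas $M\|\hat A\|_F^2$ is the product of these two terms.

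Our first result is that about $K_M/\varepsilon^2$ samples per layer are necessary and sufficient for the FastGCN estimator (Theorems 1–3). In a linear network, later convolutions smooth away earlier noise. A nonlinear network can rectify the noise first, and for general activations the bound is false. It holds for ReLU because most of the sampling noise is a nonnegative scalar factor at each vertex, which passes through ReLU unchanged. The remaining noise can be charged to the energy that the convolutions dissipate.

Our second result is that a redesigned sampler needs this number of vertices only once, spread over the whole network (Theorem 4). No algorithm improves substantially on it, on any graph (Theorem 5). In particular, on every connected simple graph, $O_\varepsilon(nM^{2/3}+M)$ vertex evaluations replace the $nM$ of exact propagation.

## 2 Related Work

Adaptive sampling (Huang et al., 2018), LADIES (Zou et al., 2019) and LABOR (Balın & Çatalyürek, 2023) refine FastGCN by optimizing one-layer variances. The last of these works points out that layer-wise sample sizes lack a systematic rule. Chen, Zhu & Song (2018) and Cong et al. (2020) reduce variance with stored embeddings. Sampling by squared column norms comes from randomized linear algebra (Drineas et al., 2006).

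For neighbor sampling (Hamilton et al., 2017), Sato et al. (2022) bound the cost of one embedding by $\tilde O(\varepsilon^{-2M})$ and leave layer-wise sampling as future work. Multilevel estimators of nested expectations (Syed & Wang, 2023) have better rates in $\varepsilon$, with constants exponential in the depth. We know of no earlier bounds that determine the layer-wise sample size of a deep nonlinear network on a given graph.

We borrow several ideas. The scalar factor mentioned above is the partition function of a directed polymer, whose second moment is classically controlled by return probabilities (Imbrie & Spencer, 1988; Bolthausen, 1989). The decay of Dirichlet energy is familiar from oversmoothing (Cai & Wang, 2020). Lemma 9 is a discrete version of the variational argument behind nonlinear Trotter formulas (Kato & Masuda, 1978; Clément & Maas, 2011). Our second sampler uses the least-squares method of Dolbeault & Chkifa (2023) and corrects it by sampling the residual, as in Krieg (2019).

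## 3 Error Propagation through Sampling

Let $A$ be a symmetric nonnegative $n\times n$ matrix with positive row sums $d_v$. Loops are allowed. Put $D=\operatorname{diag}(d)$, $\hat A=D^{-1/2}AD^{-1/2}$ and $P=D^{-1}A$. For a vector-valued function $f$ on the vertices, let $\|f\|^2=\sum_vd_v|f(v)|^2$. In this norm $P$ is a self-adjoint contraction with the same eigenvalues as $\hat A$. The letters $c,C$ denote positive absolute constants, and logarithms are natural.

We consider networks
$$z_0=x,\qquad z_{l+1}=P(\phi_l\circ z_l),\tag{1}$$
where each $\phi_l$ is a 1-Lipschitz map between Euclidean spaces of any dimensions. We call $\phi_l$ *homogeneous* if $\phi_l(az)=a\phi_l(z)$ for all $a\ge0$. An estimate $\hat z_m$ has *accuracy* $\varepsilon$ if
$$\mathbb E\|\hat z_m-z_m\|^2\le\varepsilon^2\|x\|^2 .$$

This includes every ReLU GCN. Rescale the weights to spectral norm one, and take $x=D^{-1/2}H^{(0)}$, $\phi_0(z)=zW^{(0)}$ and $\phi_l(z)=\sigma(z)W^{(l)}$ for $l\ge1$. These maps are homogeneous, and $H^{(l)}=\sigma(D^{1/2}z_l)$ for $l\ge1$. For the original weights, accuracy $\varepsilon$ bounds the root-mean-square Frobenius error of $H^{(m)}$ by $\varepsilon\|H^{(0)}\|_F\prod_{l<m}\|W^{(l)}\|_2$.

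FastGCN draws $t$ independent vertices from a positive distribution $q$, afresh in each layer. Let $\omega_l(u)$ be the number of times $u$ is drawn in layer $l$, divided by $tq(u)$. The estimator is
$$\hat z_0=x,\qquad \hat z_{l+1}=P\big(\omega_l\cdot(\phi_l\circ\hat z_l)\big).\tag{2}$$
It is defined at every vertex, although a hidden layer is computed only at its sampled vertices. Define
$$\Theta(q)=\max\Big\{\max_{v,u}\frac{P(v,u)}{q(u)},\ \ \max_v\sum_{j=1}^M\sum_u\frac{P^j(v,u)^2}{q(u)}\Big\}.$$
For $x\ne0$, let $\rho=(\sum_vd_v)\max_v|x(v)|^2/\|x\|^2$ be the peak-to-average ratio of the input.

The following theorem bounds the full error, including the bias. All proofs are in the appendix.

**Theorem 1.** *Suppose the $\phi_l$ are homogeneous and $t\ge C\,\Theta(q)\log(2M\rho)$. Then for all $m\le M$,*
$$\mathbb E\|\hat z_m-z_m\|^2\le C\,\frac{\Theta(q)\log(2M)}{t}\,\|x\|^2 .$$

### 3.1 Variance Reduction across Layers

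It remains to choose $q$. Put
$$\mu(u)=\max_vP(v,u),\qquad S=\sum_u\mu(u),\qquad w(u)=\mu(u)+\sum_{j=1}^M\|\hat A^j(:,u)\|^2 .$$
We call $q=w/(S+K_M)$ the *Green distribution*. It favors vertices to which the walk keeps returning, since errors made there persist. Let $\kappa$ be the ratio of the largest to the smallest value of $w(u)/d_u$.

**Theorem 2.** *The Green distribution satisfies $\Theta(q)\le2(S+K_M)(1+\log\kappa)$. Consequently, for homogeneous maps and $\varepsilon\le1$, the estimator (2) has accuracy $\varepsilon$ at all depths up to $M$ once*
$$t\ge C\,(S+K_M)(1+\log\kappa)\big(\varepsilon^{-2}\log(2M)+\log\rho\big).$$

If $A$ has entries in $\{0,1\}$, then $\kappa\le(M+1)n^2$ and $\rho\le n^2$. If, in addition, adjacent degrees differ by a factor of at most $b$, then $\mu(u)\le b/d_u\le b^2\|\hat A(:,u)\|^2$, so that $S\le b^2K_M$. On a regular unweighted graph, $\kappa\le M$ and $S\le K_M$.

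A constant-factor approximation of $w$ suffices. It can be computed once, with high probability, by applying $\hat A$ repeatedly to $O(\log(nM))$ Gaussian vectors.

No other distribution does much better.

**Theorem 3.** *For every graph and depth $m$, there are a ReLU network and an input such that, for all positive sampling distributions, which may differ between layers,*
$$\mathbb E\|\hat z_m-z_m\|^2\ge\frac{m(\|\hat A^m\|_F^2-1)}{t}\,\|x\|^2 .$$
*Hence accuracy $\varepsilon$ at all depths up to $M$ requires*
$$t\ge\frac{K_M-M}{\varepsilon^2(1+\log M)} .$$
*On a vertex-transitive graph, accuracy at depth $M$ alone requires $t\ge(K_M-M)/\varepsilon^2$.*

We have $K_M-M\ge K_M/2$ whenever $M\le\|\hat A\|_F^2-1$. In this range, Theorems 2 and 3 agree up to logarithms on every unweighted graph with comparable adjacent degrees.

### 3.2 Sampling the Fewest Vertices

The estimator (2) spends about $K_M$ samples in every layer. We now reduce the total to about $K_M$, with no assumption of homogeneity or on the degrees. We group the layers into blocks of growing length. Within a block, the maps $\phi_l$ are applied to one fixed sample, and all convolutions are postponed to the end.

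We use the following consequence of Dolbeault & Chkifa (2023, Theorem 1.1). Let $\Pi$ be the orthogonal projection onto an $r$-dimensional space of functions. One can draw $2r$ points and weights, from a law independent of $f$, such that the weighted least-squares fit $Jf$ in that space satisfies
$$\mathbb E\|f-Jf\|^2\le C_1\|f-\Pi f\|^2\quad\text{for all }f,\tag{3}$$
where $C_1$ is absolute. We apply it to each coordinate of a vector-valued $f$.

Set $\delta=\varepsilon^2/40$, $\tau_0=0$, and
$$k_j=\max\{1,\,2\lfloor\delta\tau_j/2\rfloor\},\qquad\tau_{j+1}=\tau_j+k_j,\qquad\alpha_j=\min\{1/4,\ \delta(\tau_j+1)\}.$$
With $\lambda$ ranging over the eigenvalues of $P$, block $j$ uses three objects:

- the composition $\psi_j=\phi_{\tau_{j+1}-1}\circ\dots\circ\phi_{\tau_j}$;
- the operator $Q_j$, equal to $P^{k_j}$ on the eigenspaces with $\lambda^2>\delta$ and to zero on the others, with symmetric form $\hat Q_j=D^{1/2}Q_jD^{-1/2}$;
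- the projection $\Pi_j$ onto the eigenspaces with $\lambda^{2k_j}>1/2$.

> **Algorithm 1** (block sampling)
>
> 1. Set $\hat y_0=x$. Treat $\phi_l$ as the identity for $l\ge M$.
> 2. For each $j$ with $\tau_j<M$:
>    - Draw the points of the fit $J_j$ in (3) for $\Pi_j$.
>    - Independently draw $\lceil C_1\|\hat Q_j\|_F^2/\alpha_j\rceil$ vertices with probabilities proportional to $\|\hat Q_j(:,u)\|^2$. Form their multiplier $\omega$ as in (2), with $\omega=0$ off the sample.
>    - Evaluate $f=\psi_j\circ\hat y_j$ on these two samples only, and set $\hat y_{j+1}=Q_j\big(J_jf+\omega\cdot(f-J_jf)\big)$.
> 3. For the last block $j$, return $\hat y_{j+1}$ if $\tau_{j+1}-M$ is even, and $P\hat y_{j+1}$ otherwise.

Let $t_l$ be the number of vertices drawn in the block containing layer $l$. It depends only on the graph, $\varepsilon$ and $l$. Let $\operatorname{rank}_\eta$ count the singular values exceeding $\eta$, and put
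$$R_M(\eta)=\sum_{m=1}^M\operatorname{rank}_\eta(\hat A^m).$$

**Theorem 4.** *Let $0<\varepsilon\le1/2$. For every graph, depth, input and sequence of 1-Lipschitz maps, Algorithm 1 has accuracy $\varepsilon$, and*
$$\sum_{l<M}t_l\le C\,\varepsilon^{-2}\log(1/\varepsilon)\,\min\{K_M,\ R_M(\varepsilon/7)\}.$$

The converse allows adaptive algorithms with unlimited computation.

**Theorem 5.** *Fix any graph. Consider a randomized algorithm that knows the graph, $x$ and $\phi_0,\dots,\phi_{m-2}$, and evaluates $\phi_{m-1}$ on at most $t_{m-1}$ adaptively chosen vectors. If it has accuracy $\varepsilon$ at depth $m$ for all inputs and all linear 1-Lipschitz maps, then $t_{m-1}\ge\frac34\operatorname{rank}_{2\varepsilon}(\hat A^m)$. Hence budgets that serve every depth up to $M$ satisfy*
$$\sum_{l<M}t_l\ge\tfrac34R_M(2\varepsilon).$$

### 3.3 Training and Inference

Let $L(W)$ be the average over vertices of a 1-Lipschitz loss of a ReLU GCN. Let $\bar L(W)$ be the expected loss of an independent uniform batch under either sampler. Accuracy $\varepsilon$ and the Cauchy–Schwarz inequality give, for every $W$,
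$$|\bar L(W)-L(W)|\le\varepsilon\,n^{-1/2}\|H^{(0)}\|_F\prod_l\|W^{(l)}\|_2 .$$
The sampling laws do not depend on $W$, so batched training is ordinary stochastic gradient descent on $\bar L$. Over any set of weights, a minimizer of $\bar L$ is optimal for $L$ up to twice the supremum of this bound. The trained weights may therefore be used in the exact network at inference.

## 4 Examples

Call a $\Delta$-regular unweighted graph an *expander* if all but one of the eigenvalues of $\hat A$ lie in $[-1/2,1/2]$. Table 1 compares $K_M$ with the sum of the one-layer variances. The rows for tori use the standard bound $O(l^{-s/2}+1/n)$ on return probabilities in dimension $s$.

**Table 1.** Upper bounds, up to constants.

| Graph | $M\Vert\hat A\Vert_F^2$ | $K_M$ |
|---|---|---|
| $\Delta$-regular expander | $Mn/\Delta$ | $n/\Delta+M$ |
| Three-dimensional torus | $Mn$ | $n+M$ |
| Two-dimensional torus | $Mn$ | $n\log(2M)+M$ |
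| Cycle | $Mn$ | $n\sqrt M+M$ |

The next result gives a bound for all connected graphs. It also shows that both the new distribution and homogeneity are needed.

**Proposition 6.**

(a) *If $A$ is the adjacency matrix of a connected simple graph plus the identity, then $K_M\le2M+39\,nM^{2/3}$.*

(b) *The disjoint union of a $\Delta$-regular expander and a complete graph with loops on $\Delta$ vertices has $K_M\le2M+4n/(3\Delta)$. On this graph, the distribution $q(u)\propto\|\hat A(:,u)\|^2$ requires $t\ge M(n/\Delta-1)/\varepsilon^2$ for some ReLU network and input.*

(c) *On a $\Delta$-regular expander, uniform $q$ has $\Theta(q)\le M+4n/(3\Delta)$. If $2\Delta\le n\le t\Delta$, there are nonhomogeneous 1-Lipschitz maps and a constant input with $\mathbb E\|\hat z_M-z_M\|^2\ge\frac{Mn}{10\,t\Delta}\|x\|^2$.*

## 5 Conclusions

Return probabilities determine how many vertices a deep GCN must sample. The FastGCN estimator, with the right distribution, needs about $K_M$ in each layer. Block sampling needs at most about $K_M$ altogether, and its budget is near-optimal on every graph.

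The scope of these statements is as follows. Errors are relative to the product of the spectral norms of the weights. The lower bounds concern the embeddings of all vertices, and a single scalar loss may be cheaper to estimate. Theorem 4 counts sampled vertices; Algorithm 1 also needs spectral preprocessing and a dense linear map between blocks. We leave open whether the term $S$ and the logarithms in Theorem 2 can be removed.

## A Proofs

For fixed vectors $a(u)$, the multiplier of $t$ independent draws from $q$ satisfies
$$\mathbb E\Big|\sum_u(\omega(u)-1)a(u)\Big|^2=\frac1t\Big(\sum_u\frac{|a(u)|^2}{q(u)}-\Big|\sum_ua(u)\Big|^2\Big).\tag{4}$$

Put $\Lambda=I-P^2$ and $\nabla f(v,u)=f(u)-Pf(v)$. Define the energy
$$\mathcal E(f)=\|f\|^2-\|Pf\|^2=\sum_{v,u}A_{vu}|\nabla f(v,u)|^2=\frac12\sum_{u,u'}(AD^{-1}A)_{uu'}|f(u)-f(u')|^2,$$
and let $\mathcal V(f)$ be the squared distance from $f$ to the constant functions. Composition with a 1-Lipschitz map increases neither $\mathcal E$ nor $\mathcal V$. By the spectral theorem,
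$$\mathcal V(f)-\mathcal V(Pf)=\mathcal E(f),\qquad\mathcal E(f)-\mathcal E(Pf)=\|\Lambda f\|^2.\tag{5}$$

**Lemma 7.** *Let $h_l=\phi_l\circ z_l$. Then*
$$\sum_{l<M}\mathcal E(h_l)\le\|x\|^2,\qquad\mathcal E(z_M)\le\frac{\|x\|^2}M,\qquad\sum_{l<M}\|\Lambda h_l\|\le\sqrt{1+\log M}\,\|x\|.$$

*Proof.* By (5), $\mathcal E(h_l)\le\mathcal V(z_l)-\mathcal V(z_{l+1})$, which telescopes to the first bound. The second follows because $\mathcal E(z_M)\le\mathcal E(h_l)$ for $l<M$. The second identity in (5) gives $\sum_{l=i}^{M-1}\|\Lambda h_l\|^2\le\mathcal E(h_i)$. Summing over $i$ yields $\sum_{l<M}(l+1)\|\Lambda h_l\|^2\le\|x\|^2$, and Cauchy–Schwarz gives the third bound. ∎

Let $Z_0=1$ and $Z_{l+1}=P(\omega_lZ_l)$, using the same samples as (2). Write $\zeta_l=Z_l-1$ and $\theta=\Theta(q)/t$.

**Lemma 8.** *There is an absolute $c_0\in(0,1/6]$ such that, if $\theta\le c_0^2$, then for all $l\le M$ and all $v$,*
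$$\mathbb E\,\zeta_l(v)^2\le2\theta,\qquad\mathbb E\big[(1+Z_l(v)^2)\,\mathbf 1\{|\zeta_l(v)|>\tfrac12\}\big]\le4\cdot2^{-c_0/\theta}.$$

*Proof.* Telescoping gives
$$\zeta_l(v)=\sum_{i<l}\sum_uP^{l-i}(v,u)(\omega_i(u)-1)Z_i(u).$$
Revealing the draws one at a time writes this as a sum of martingale differences $X_k$. By (4), the sum $B$ of their conditional variances satisfies
$$B\le\sum_{i<l}\sum_u\frac{P^{l-i}(v,u)^2}{tq(u)}Z_i(u)^2 .$$
The coefficients sum to at most $\theta$. Thus $s=\max_{l,v}\mathbb E\,\zeta_l(v)^2$ satisfies $s\le\theta(1+s)$, proving the first bound.

For the second, we use the martingale Rosenthal inequality (Pinelis, 1994, Theorem 4.1): for $p\ge2$ and an absolute constant $C_0$,
$$\Big\|\sum_kX_k\Big\|_{L^p}\le C_0\Big(\sqrt p\,\|B^{1/2}\|_{L^p}+p\,\big\|\max_k|X_k|\big\|_{L^p}\Big).$$
Let $m_p=\max_{i\le M,u}\|Z_i(u)\|_{L^p}$, which is finite. Minkowski's inequality gives $\|B^{1/2}\|_{L^p}\le\sqrt\theta\,m_p$. For $j\ge1$ we have $P^j(v,u)\le\mu(u)\le\theta tq(u)$, so
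$$\sum_k\mathbb E|X_k|^p\le2^pm_p^p\sum_{i<l}\sum_utq(u)\Big(\frac{P^{l-i}(v,u)}{tq(u)}\Big)^p\le2^pm_p^p\,\theta^{p-1}.$$

Take $p=c_0/\theta$. Then $\theta\ge p^{-2}$, so $\theta^{-1/p}\le3$. For small enough $c_0$,
$$\|\zeta_l(v)\|_{L^p}\le C_0(\sqrt{c_0}+6c_0)\,m_p\le m_p/5 .$$
Hence $m_p\le5/4$ and $\|\zeta_l(v)\|_{L^p}\le1/4$. Finally, $|\zeta|>1/2$ implies $1+Z^2\le13\zeta^2\le4|2\zeta|^p$, and $\mathbb E|2\zeta|^p\le2^{-p}$. ∎

**Proof of Theorem 1.** By homogeneity, assume $\max_v|x(v)|=1$. Induction gives $|z_l|\le1$ and $|\hat z_l|\le Z_l$ at every vertex. With $0/0=0$, define
$$a_l=\hat z_l/Z_l-z_l,\qquad g_l=\phi_l\circ(\hat z_l/Z_l)-h_l,\qquad\Phi_l=\mathbb E\sum_vd_vZ_l(v)|a_l(v)|^2 .$$
Then $|g_l|\le|a_l|\le2$ and $\Phi_0=0$. Homogeneity gives
$$\phi_l\circ\hat z_l=Z_l(h_l+g_l).\tag{6}$$

Put $\beta=4\cdot2^{-c_0/\theta}\sum_vd_v$, and note that $\sum_vd_v=\rho\|x\|^2$. If the constant in the hypothesis is large enough, then $\theta\le c_0^2\le1/36$ and $2^{-c_0/(2\theta)}\le1/(M\rho)$. Since also $2^{-c_0/(2\theta)}\le C\theta$,
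$$M\beta\le C\theta\|x\|^2.\tag{7}$$

Fix $l<M$. Drop this index, and mark quantities of layer $l+1$ with a prime. Let
$$\bar g=P(Zg)/PZ,\qquad\xi=Z'(a'-\bar g),\qquad U=\mathbb E\sum_{v,u}A_{vu}|g(u)-\bar g(v)|^2 .$$
The function $\bar g$ depends only on earlier samples, and $|\bar g|\le2$. By (2) and (6),
$$\xi(v)=\sum_uP(v,u)\,\omega(u)Z(u)\big[g(u)-\bar g(v)+\nabla h(v,u)\big].$$
Since $\sum_uP(v,u)\nabla h(v,u)=0$, the mean of $\xi(v)$ given the earlier samples is
$$\Gamma(v)=\sum_uP(v,u)\zeta(u)\nabla h(v,u).$$

Expand $a'=\bar g+(a'-\bar g)$. The term $Z'|a'-\bar g|^2$ is at most $2|\xi|^2$ if $Z'\ge1/2$, and at most $8$ otherwise. Thus, at each vertex,
$$Z'|a'|^2\le Z'|\bar g|^2+2\langle\bar g,\xi\rangle+2|\xi|^2+8\cdot\mathbf 1\{Z'<\tfrac12\}.\tag{8}$$
We multiply by $d_v$, sum over $v$ and take expectations. By Lemma 8, the last term contributes at most $8\beta$.

*First term.* The conditional mean of $Z'$ is $PZ$. The weighted variance identity gives
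$$\sum_vd_v\,PZ(v)|\bar g(v)|^2=\sum_ud_uZ(u)|g(u)|^2-\sum_{v,u}A_{vu}Z(u)|g(u)-\bar g(v)|^2 .$$
Restrict the last sum to $Z(u)\ge1/2$ and use Lemma 8. The contribution is at most $\Phi_l-U/2+8\beta$.

*Second term.* The symmetry of $A$ gives $\sum_vA_{vu}\nabla h(v,u)=d_u\Lambda h(u)$. Therefore
$$\sum_vd_v\langle\bar g(v),\Gamma(v)\rangle=\sum_{v,u}A_{vu}\zeta(u)\langle\bar g(v)-g(u),\nabla h(v,u)\rangle+\sum_ud_u\zeta(u)\langle g(u),\Lambda h(u)\rangle .$$
The function $h$ is deterministic, $\mathbb E\,\zeta(u)^2\le2\theta$, and $\mathbb E\|g\|^2\le2\Phi_l+4\beta$. By Cauchy–Schwarz, the contribution is at most
$$2\sqrt{2\theta\,\mathcal E(h)\,U}+2\sqrt{2\theta}\,\|\Lambda h\|\sqrt{2\Phi_l+4\beta}.$$

*Third term.* Jensen's inequality gives $\mathbb E\|\Gamma\|^2\le2\theta\mathcal E(h)$. By (4) and $P(v,u)\le\theta tq(u)$,
$$\mathbb E\|\xi-\Gamma\|^2\le2\theta\,\mathbb E\sum_{v,u}A_{vu}Z(u)^2\big(|g(u)-\bar g(v)|^2+|\nabla h(v,u)|^2\big)\le2\theta\Big(\tfrac94U+16\beta+2\mathcal E(h)\Big).$$
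In the last step we separated the event $Z(u)>3/2$. The contribution is at most $9\theta U+12\theta\mathcal E(h)+C\beta$.

Now $9\theta U\le U/4$ and $2\sqrt{2\theta\mathcal E(h)U}\le U/4+8\theta\mathcal E(h)$. The terms in $U$ cancel, leaving
$$\Phi_{l+1}\le\Phi_l+C\theta\,\mathcal E(h_l)+C\sqrt\theta\,\|\Lambda h_l\|\sqrt{\Phi_l+\beta}+C\beta .$$
Let $\Phi=\beta+\max_{l\le M}\Phi_l$. Summing over $l$, Lemma 7 and (7) give
$$\Phi\le C\theta\|x\|^2+C\sqrt{\theta(1+\log M)}\,\|x\|\sqrt\Phi .$$
Hence $\Phi\le C\theta\log(2M)\|x\|^2$.

Finally, $\hat z_m-z_m=Z_ma_m+\zeta_mz_m$. We have $\mathbb E\|Z_ma_m\|^2\le\frac32\Phi_m+4\beta$ and $\mathbb E\|\zeta_mz_m\|^2\le2\theta\|x\|^2$, which proves the theorem. ∎

**Proof of Theorem 2.** The first quantity in $\Theta(q)$ is at most $S+K_M$, because $P(v,u)\le w(u)$.

For the second, fix $v$. For $\gamma>0$ let
$$B_\gamma=\{u:w(u)/d_u\le\gamma\},\qquad F(\gamma)=\sum_{j=1}^M\sum_{u\in B_\gamma}\frac{P^j(v,u)^2}{d_u}.$$
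Let $(X_j)$ be the random walk from $v$, and let $T$ be the first time $j\ge1$ with $X_j\in B_\gamma$. For $u\in B_\gamma$, the Markov property gives $P^j(v,u)=a+b$, where
$$a=\Pr(T=j,\ X_j=u),\qquad b=\mathbb E\big[\mathbf 1\{T<j\}P^{j-T}(X_T,u)\big].$$
Since $a+b\le\mu(u)$, Jensen's inequality gives
$$(a+b)^2\le2a(a+b)+b^2\le2a\mu(u)+\mathbb E\big[\mathbf 1\{T<j\}P^{j-T}(X_T,u)^2\big].$$
Divide by $d_u$ and sum over $j$ and $u$. Using $\sum_uP^i(u',u)^2/d_u=\|\hat A^i(:,u')\|^2/d_{u'}$, we obtain
$$F(\gamma)\le\mathbb E\Big[\mathbf 1\{T\le M\}\frac{2w(X_T)}{d_{X_T}}\Big]\le2\gamma .$$

Let $\gamma_-$ and $\gamma_+$ be the smallest and largest values of $w(u)/d_u$. Summation by parts gives
$$\sum_{j=1}^M\sum_u\frac{P^j(v,u)^2}{w(u)}=\frac{F(\gamma_+)}{\gamma_+}+\int_{\gamma_-}^{\gamma_+}\frac{F(\gamma)}{\gamma^2}\,d\gamma\le2+2\log\kappa .$$
Multiplying by $S+K_M$ bounds $\Theta(q)$. Theorem 1 then gives the sample size. ∎

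**Proof of Theorem 3.** Take identity weights and a nonnegative $H^{(0)}$, so that ReLU acts as the identity. With $\Omega_l=\operatorname{diag}(\omega_l)$, the sampled embeddings satisfy
$$\hat H^{(m)}-H^{(m)}=\sum_{l<m}\hat A^{m-l}(\Omega_l-I)\hat H^{(l)} .$$
The summands are martingale differences. The matrix $\hat H^{(l)}$ is independent of $\Omega_l$ and has mean $H^{(l)}$. Applying Jensen's inequality, then (4), then Cauchy–Schwarz, we get
$$t\,\mathbb E\|\hat H^{(m)}-H^{(m)}\|_F^2\ge\sum_{l<m}\Big[\Big(\sum_u\|\hat A^{m-l}(:,u)\|\,\|H^{(l)}(u,:)\|\Big)^2-\|H^{(m)}\|_F^2\Big].\tag{9}$$

Choose $H^{(0)}=\hat A^m$. Then $H^{(l)}=\hat A^{m+l}$, so the inner sum is at least $\operatorname{tr}\hat A^{2m}=\|\hat A^m\|_F^2=\|x\|^2$. Also $\|H^{(m)}\|_F^2\le\|x\|^2$. This proves the first claim. Accuracy at depth $m$ therefore forces $\|\hat A^m\|_F^2-1\le t\varepsilon^2/m$, and summing over $m$ proves the second.

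On a vertex-transitive graph, let $H^{(0)}$ be the all-ones vector. The columns of $\hat A^{M-l}$ have equal norms, so for $m=M$ the right side of (9) equals $n(K_M-M)$, while $\|x\|^2=n$. ∎

The next lemma bounds the effect of postponing convolutions.

**Lemma 9.** *Let $k$ be even. Given $f_0$ and $g_0$, put $f_{i+1}=P(\phi_i\circ f_i)$ and $g_{i+1}=\phi_i\circ g_i$. Then*
$$\|f_k-P^kg_k\|^2\le\|f_0-g_0\|^2+\tfrac k2\big(\mathcal E(g_0)-\mathcal E(P^kg_k)\big).$$

*Proof.* Let $N(f,g)=\sum_{u,v}A_{uv}|f(u)-g(v)|^2$. It does not increase when one 1-Lipschitz map is applied to both arguments. Expanding the squares gives
$$N(Pf,g)=\|P(f-g)\|^2+\mathcal E(g),\qquad\|Pf-g\|^2=N(f,g)-\mathcal E(f).$$
The energy is nonincreasing along both sequences. Hence, for even $i<k$,
$$N(f_{i+1},g_{i+1})\le\|f_i-g_i\|^2+\mathcal E(g_0),\qquad\|f_{i+2}-g_{i+2}\|^2\le N(f_{i+1},g_{i+1})-\mathcal E(f_k).$$
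Summing gives
$$\|f_k-g_k\|^2\le\|f_0-g_0\|^2+\tfrac k2\big(\mathcal E(g_0)-\mathcal E(f_k)\big).$$
Apply this inequality again, with identity maps and the initial pair $(g_k,f_k)$:
$$\|P^kg_k-f_k\|^2\le\|g_k-f_k\|^2+\tfrac k2\big(\mathcal E(f_k)-\mathcal E(P^kg_k)\big).$$
Adding the last two inequalities proves the lemma. ∎

**Proof of Theorem 4.** Extend (1) beyond depth $M$ with identity maps, as in Algorithm 1. Define the unsampled block sequence by $y_0=x$ and $y_{j+1}=P^{k_j}(\psi_j\circ y_j)$. Let $\nu_j=\mathcal E(y_j)-\mathcal E(y_{j+1})\ge0$.

By (5), $k_i\mathcal E(y_{i+1})\le\mathcal V(y_i)-\mathcal V(y_{i+1})$. Hence
$$\sum_j(\tau_j+1)\nu_j=\sum_j\nu_j+\sum_ik_i\sum_{j>i}\nu_j\le\mathcal E(x)+\sum_ik_i\mathcal E(y_{i+1})\le2\|x\|^2.\tag{10}$$

*Error from postponing convolutions.* A block of length one does not increase $\|z_{\tau_j}-y_j\|$. Every other block has even length $k_j\le\delta\tau_j$. By Lemma 9 and (10),
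$$\|z_{\tau_j}-y_j\|^2\le\delta\|x\|^2 .$$
The argument for (10) in fact gives $\sum_j\tau_j\nu_j\le\|x\|^2$, which improves this to
$$\|z_{\tau_j}-y_j\|^2\le\tfrac\delta2\|x\|^2.\tag{11}$$

*Error from sampling.* Fix a block and drop its index where convenient. Put $f=\psi\circ y_j$, $\hat f=\psi\circ\hat y_j$ and $e=\hat f-f$, and condition on the earlier blocks. Given the fit $J$, the function $\hat y_{j+1}$ has mean $Q\hat f$. By (4), its variance is at most $\alpha\|\hat f-J\hat f\|^2/C_1$. By (3), its total conditional variance is at most $\alpha\|(I-\Pi)\hat f\|^2$.

The ranges of $Q$ and $P^k-Q$ are orthogonal. The conditional expectation of $\|\hat y_{j+1}-y_{j+1}\|^2$ is therefore at most
$$\|Qe\|^2+2\alpha\|(I-\Pi)e\|^2+\|(P^k-Q)f\|^2+2\alpha\|(I-\Pi)f\|^2 .$$
Outside the range of $\Pi$ we have $\lambda^{2k}\le1/2$, and $2\alpha\le1/2$. So the first two terms total at most $\|e\|^2\le\|\hat y_j-y_j\|^2$.

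For the other two, let $f_\lambda$ denote the spectral components of $f$. Then
$$\nu_j\ge\mathcal E(f)-\mathcal E(P^kf)=\sum_\lambda(1-\lambda^2)(1-\lambda^{2k})\|f_\lambda\|^2 .$$
The coefficient is at least $1/4$ when $\lambda^2\le\delta$. It is at least $1/(4k)$ when $\lambda^{2k}\le1/2$, because $1-\lambda^{2k}\le k(1-\lambda^2)$. The last two terms thus total at most
$$(4\delta+8\alpha_jk_j)\nu_j\le12\delta(\tau_j+1)\nu_j .$$
Summing over blocks and using (10),
$$\mathbb E\|\hat y_j-y_j\|^2\le24\delta\|x\|^2.\tag{12}$$

*The last block.* By (11) and (12), the output is within root-mean-square distance $(\sqrt{24\delta}+\sqrt{\delta/2})\|x\|$ of $P^{2a}z_M$, for an integer $a$ with $0\le2a\le\delta M$. Since $(1-\lambda^{2a})^2\le a(1-\lambda^2)$, Lemma 7 gives
$$\|P^{2a}z_M-z_M\|^2\le a\,\mathcal E(z_M)\le\tfrac\delta2\|x\|^2 .$$
The mean square error is at most $(\sqrt{24}+\sqrt2)^2\delta\|x\|^2\le\varepsilon^2\|x\|^2$.

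*Number of vertices.* Let $F(k)=\sum_{\lambda^2>\delta}\lambda^{2k}$, counting multiplicities. This function is nonincreasing and at least one. We have $\|\hat Q_j\|_F^2=F(k_j)$ and $\operatorname{rank}\Pi_j\le2F(k_j)$. Thus $t_l\le CF(k_j)/\alpha_j$ for every layer $l$ in block $j$.

Blocks with $\alpha_j<1/4$ have length one, and together they cost at most $CF(1)\delta^{-1}\log(1/\delta)$.

For the remaining blocks, we use $k_j\ge\lceil\delta(l+1)/4\rceil$. If $k_j=1$, this holds because $\delta l<2$. Otherwise it follows from $k_j\ge\delta\tau_j/2$ and $l+1\le2\tau_j$. For $l<M$ the ceiling is at most $M$, and it takes each value at most $5/\delta$ times. Consequently,
$$\sum_{l<M}t_l\le C\delta^{-1}\log(1/\delta)\sum_{m=1}^MF(m).$$

The last sum is at most $K_M$. To compare it with $R_M$, fix $\lambda$ with $\lambda^2>\delta$, and let $p\ge1$ count the $m\le M$ with $\lambda^{2m}>\delta$. Either $p=M$ or $\lambda^{2(p+1)}\le\delta$. In both cases $\sum_{m\le M}\lambda^{2m}\le(p+1)/(1-\delta)\le3p$. Hence $\sum_mF(m)\le3R_M(\sqrt\delta)\le3R_M(\varepsilon/7)$. ∎

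**Proof of Theorem 5.** Let $r=\operatorname{rank}_{2\varepsilon}(\hat A^m)$. Choose orthonormal eigenfunctions $f_1,\dots,f_r$ of $P$ with $|\lambda_i|^m>2\varepsilon$, and put $x=(f_1,\dots,f_r)$, so that $\|x\|^2=r$. Let $\phi_0,\dots,\phi_{m-2}$ be the identity, and let $\phi_{m-1}(z)=zW$ with $W$ Haar distributed on the orthogonal group. With $e_i$ the standard row vectors,
$$z_m=\sum_i\lambda_i^mf_i\,e_iW .$$

Condition on the algorithm's internal randomness and on its answers. Let $\Pi$ project onto the span of its queries. Each query is determined by the earlier answers, so the conditioning fixes only $\Pi W$. By induction on the queries, the conditional law of $W$ is invariant under left multiplication by orthogonal matrices fixing that span. Multiplying by $2\Pi-I$ shows that $(I-\Pi)W$ has conditional mean zero.

The conditional mean square error of any output is therefore at least
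$$\sum_i\lambda_i^{2m}|e_i(I-\Pi)|^2\ge4\varepsilon^2(r-t_{m-1}).$$
Averaging the accuracy guarantee over $W$ gives $4\varepsilon^2(r-t_{m-1})\le\varepsilon^2r$. Hence $t_{m-1}\ge3r/4$. ∎

**Proof of Proposition 6.** (a) Assume $n\ge2$, and let $P_0$ be the lazy simple random walk on the graph. Lyons & Oveis Gharan (2017, Theorem 1.1) prove that $\operatorname{tr}P_0^s\le1+13ns^{-1/3}$ for all integers $s\ge1$.

The Rayleigh quotients of $I-P$ and $I-P_0$ have the same numerator. Their denominators weight each vertex by $\deg+1$ and by $2\deg$, respectively. Thus the ordered eigenvalues of $P$ are at most those of $P_0$, which are nonnegative.

Since $\operatorname{tr}P^{2l-1}\ge0$, we have $\sum_{\lambda<0}|\lambda|^{2l-1}\le\sum_{\lambda>0}\lambda^{2l-1}$. Therefore
$$\|\hat A^l\|_F^2\le2\sum_{\lambda>0}\lambda^{2l-1}\le2\operatorname{tr}P_0^{2l-1}\le2+26\,nl^{-1/3}.$$
Summing over $l$ proves the claim.

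(b) Here $\|\hat A^l\|_F^2\le2+4^{1-l}n/\Delta$, which bounds $K_M$. The column-norm distribution is uniform. Take unit weights, and let $x$ be the indicator of the complete component. Each layer multiplies $x$ by an independent copy of
$$Y=\frac n{t\Delta}\operatorname{Bin}(t,\Delta/n),$$
which has mean $1$ and variance $(n/\Delta-1)/t$. The relative mean square error is $(1+(n/\Delta-1)/t)^M-1\ge M(n/\Delta-1)/t$.

(c) The bound on $\Theta(q)$ follows from $\sum_uP^j(v,u)^2\le1/n+4^{1-j}/\Delta$. Take $x\equiv(1,0)$ and $\phi_l(z)=(1,|z-(1,0)|)$, so that $z_l\equiv(1,0)$. The pointwise error $e_l=|\hat z_l-(1,0)|$ satisfies
$$e_{l+1}^2=(P\omega_l-1)^2+\big(P(\omega_le_l)\big)^2,$$
and each $P\omega_l(v)$ is distributed as $Y$.

Let $m_l$ be the average of $\mathbb E\,e_l(v)$ over the vertices. Convexity of the Euclidean norm gives $m_{l+1}^2\ge m_l^2+(\mathbb E|Y-1|)^2$. The binomial variable has variance at least $1/2$, so its kurtosis is at most $5$. Hölder's inequality then gives
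$$(\mathbb E|Y-1|)^2\ge\frac{\operatorname{Var}Y}5\ge\frac n{10\,t\Delta}.$$
The relative mean square error is at least $m_M^2\ge Mn/(10\,t\Delta)$. ∎
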